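# A Direct Proof of Correctness for Scalable Learning of Markov Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peña, Nilsson, Björkegren and Tegnér showed that their algorithm PCMB finds the Markov boundary of a target variable under the faithfulness assumption. We derive this theorem in three paragraphs from the definition of d-separation and two observations about the pseudocode. Instead of matching the output against a graphical description of the boundary, we show directly that it is a Markov blanket contained in every Markov blanket. No theorem about Bayesian networks is assumed. We also obtain the same authors' three theorems on IAMB and KIAMB under the composition property from a single equivalence.

*Key words:* Markov boundary, d-separation, feature subset selection

## 1 Introduction

A Markov boundary (MB) of a class variable is a minimal set of features that carries all the information the features hold about the class. Finding one is therefore a natural way of selecting features for probabilistic classification. When features are many and instances are few, one would like to find it without learning a whole Bayesian network and without conditioning on needlessly large sets. Peña et al. [8] designed the parents and children based Markov boundary algorithm (PCMB) for this purpose. Their main result, Theorem 7 in [8], is that PCMB is correct under the faithfulness assumption.

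Their proof rests on two intermediate theorems and several imported ones. Our first question is how much of this is needed. In Section 4, we prove the theorem at full strength from the definitions alone. The idea is to apply the definition of a Markov blanket to the output itself. If a path from the target escaped the output, its first two edges would make PCMB add another node. Conversely, each node that PCMB adds comes with a path of at most two edges that forces it into every Markov blanket.

Our second question is whether the results of [8] under the composition property can be treated as briefly. Section 5 reduces them to three substitutions into one equivalence. We begin with the notation and the earlier proofs.

## 2 Preliminaries

The notions below are standard [7,10]. Let $\mathbf U$ be a finite set of discrete random variables with distribution $p$, and let $G$ be a directed acyclic graph (DAG) on $\mathbf U$. We write $Pa(V)$ for the parents of a node $V$, and $PC(V)$ for its parents and children. Every node counts as its own descendant.

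A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node is a *collider* if both of its edges on the path point into it. A path whose ends lie outside $\mathbf Z$ is *open given* $\mathbf Z$ if

- **(O1)** no edge of the path has its tail in $\mathbf Z$, and
- **(O2)** every collider of the path has a descendant in $\mathbf Z$.

This is the usual notion of d-connection, because an interior node is a non-collider exactly when it is the tail of an edge of the path. A single edge is open given any set that excludes its ends.

We write $\mathbf X \perp\!\!\!\perp \mathbf Y\mid\mathbf Z$ for conditional independence in $p$. We call $p$ *faithful* to $G$ if, for all disjoint $\mathbf X,\mathbf Y,\mathbf Z$, this independence holds exactly when no path from $\mathbf X$ to $\mathbf Y$ is open given $\mathbf Z$. We say that $p$ has the *composition property* if, for disjoint sets, $\mathbf X \perp\!\!\!\perp \mathbf Y\mid\mathbf Z$ and $\mathbf X \perp\!\!\!\perp \mathbf W\mid\mathbf Z$ imply $\mathbf X \perp\!\!\!\perp (\mathbf Y\cup\mathbf W)\mid\mathbf Z$.

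Fix a target $T$ and put $\mathbf F=\mathbf U\setminus\{T\}$. A set $\mathbf S\subseteq\mathbf F$ is a *Markov blanket* of $T$, or just a *blanket*, if $T \perp\!\!\!\perp (\mathbf F\setminus\mathbf S)\mid\mathbf S$. An MB is a blanket that is minimal under inclusion. When it is unique, it is denoted $MB(T)$.

The algorithms run independence tests on an independent and identically distributed sample from $p$. As in [8], the tests are *correct* if their answers agree with $p$. The strength of a dependence, $dep$, is minus the p-value of its test.

## 3 Previous Work on the Correctness of PCMB

Let $\mathbf B$ consist of $PC(T)$ and the other parents of the children of $T$. The proof in [8] shows that PCMB returns $\mathbf B$, and it imports the following results, collected in Theorems 1–3 of that paper:

1. Faithful distributions have the local Markov property.
2. Adjacencies and unshielded colliders are characterized by conditional dependencies [10].
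3. Faithful distributions have the intersection property, which makes the MB unique [7].
4. Under faithfulness, the MB is $\mathbf B$ [7].

Theorems 5 and 6 in [8] analyze the two subroutines of PCMB. Theorem 7 then proves both inclusions between the output and $\mathbf B$, excluding false positives by considering the three orientations of a non-collider. Aliferis et al. [1] place algorithms of this kind in a general framework, in which soundness follows from a few rules obeyed by the subroutines. The goal there is still to recover $\mathbf B$.

The graphical results have short proofs of their own. Lee et al. [3] show that $\mathbf B$ separates $T$ from the other nodes by examining how a path from $T$ begins. Li et al. [4, Lemma 2], working with more general graphs, show that the analogue of $\mathbf B$ separates and lies in every separating set, which avoids the intersection property. Combining such an argument with [8] gives the simplest complete proof that we can assemble from earlier work. Once $PC(T)$ has been found, that proof has four claims to establish: $\mathbf B$ is a blanket, $\mathbf B$ lies in every blanket, the output contains $\mathbf B$, and $\mathbf B$ contains the output.

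We use the same kind of path inspection as [3,4]. We also reprove the instance we need of a rule from the PC algorithm: a common neighbor left out of a separating set is a collider [9,10]. The use of acyclicity to justify the symmetry check is taken from [8] (see also [13]). Our contribution is to apply these arguments to the output itself, so that $\mathbf B$ drops out and the four claims become two.

## 4 Simplifying the Proof under Faithfulness

Table 1 restates the algorithms in Table 5 of [8].

**Table 1.** GetPCD, GetPC and PCMB.

```
    GetPCD(V)
 1  P = ∅;  C = U \ {V}
 2  repeat
 3    delete from C every X with V ⫫ X | Z for some Z ⊆ P
 4    if C ≠ ∅ then move one node from C to P
 5    delete from P, all at once, every X with V ⫫ X | Z for some Z ⊆ P \ {X}
 6  until a pass leaves P unchanged
 7  return P

    GetPC(V)
 8  return {X ∈ GetPCD(V) : V ∈ GetPCD(X)}

    PCMB(T)
 9  M = GetPC(T)
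10  for each Y ∈ GetPC(T) and each X ∈ GetPC(Y) \ (GetPC(T) ∪ {T}) do
11    choose Z ⊆ U \ {T, X} with T ⫫ X | Z
12    if not T ⫫ X | Z ∪ {Y} then add X to M
13  return M
```

In [8], lines 3 and 5 test the set $\mathbf Z$ with the largest p-value, which yields independence exactly when some eligible set does. The node at line 4 is picked there by a heuristic, whereas we allow any choice at lines 4 and 11. We have also made explicit two conventions that the original needs: nothing is selected from an empty set, and $T$ is not tested against itself.

GetPCD($V$) terminates, because each node enters $\mathbf P$ at most once. Its output has two properties.

- **(A)** *If $X\neq V$ is not returned, then a set $\mathbf Z$ with $V \perp\!\!\!\perp X\mid\mathbf Z$ was found.* A node moved at line 4 survives line 5 of that pass, where it faces the same tests as at line 3. So the last pass moves no node, $\mathbf C$ ends empty, and $X$ was deleted at line 3 or 5.
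- **(B)** *A returned node is dependent on $V$ given any subset of the other returned nodes.* Otherwise the last execution of line 5 would have deleted it.

Line 11 can always be carried out: since $X\notin\mathrm{GetPC}(T)$, property (A) shows that GetPCD($T$) or GetPCD($X$) finds a suitable $\mathbf Z$. Thus PCMB terminates with an output.

**Theorem 1** (Theorem 7 in [8]) *Suppose that the tests are correct and that $p$ is faithful to a DAG $G$. Then the output $\mathbf M$ of PCMB($T$) is a Markov blanket of $T$ and is contained in every Markov blanket of $T$. Hence the MB of $T$ is unique and $\mathbf M=MB(T)$.*

**Proof:** First, we show that $\mathrm{GetPC}(V)=PC(V)$ for every $V$. Single edges are open, so (A) gives $PC(V)\subseteq\mathrm{GetPCD}(V)$ for every $V$, and therefore $PC(V)\subseteq\mathrm{GetPC}(V)$. Now let $X\in\mathrm{GetPCD}(V)\setminus PC(V)$. Since $Pa(V)\subseteq\mathrm{GetPCD}(V)\setminus\{X\}$, property (B) gives a path from $V$ to $X$ that is open given $Pa(V)$. By (O1), its first edge points away from $V$. It has no collider, because the first one would be a descendant of $V$ and, by (O2), have a descendant in $Pa(V)$, creating a cycle. So the path is directed from $V$ to $X$. If also $V\in\mathrm{GetPCD}(X)$, the same argument would give a directed path back. Hence $X\notin\mathrm{GetPC}(V)$.

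Second, we show that $\mathbf M$ is a blanket. Otherwise some path from $T$ to $\mathbf F\setminus\mathbf M$ is open given $\mathbf M$. Its second node $Y$ lies in $PC(T)\subseteq\mathbf M$, so the path has a third node $X$. By (O1), the path begins $T\to Y\leftarrow X$ and $X\notin\mathbf M$. Line 10 therefore considers this $Y$ and $X$. The path $T\to Y\leftarrow X$ is open given $\mathbf Z\cup\{Y\}$, so line 12 adds $X$ to $\mathbf M$, a contradiction.

Third, we show that every blanket $\mathbf S$ contains $\mathbf M$. No path from $T$ to $\mathbf F\setminus\mathbf S$ is open given $\mathbf S$, so $PC(T)\subseteq\mathbf S$. Suppose that line 12 adds $X$, using $Y$ and $\mathbf Z$. The sets $\mathbf Z$ and $\mathbf Z\cup\{Y\}$ gave different answers, so $Y\notin\mathbf Z$. The path $T,Y,X$ thus avoids $\mathbf Z$ without being open given $\mathbf Z$. It must violate (O2), so it is $T\to Y\leftarrow X$. As $Y\in PC(T)\subseteq\mathbf S$, this path would be open given $\mathbf S$ if $X$ were outside $\mathbf S$. Hence $X\in\mathbf S$. □

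The graphical description of the MB now follows as a consequence. The third paragraph shows that $\mathbf M\subseteq\mathbf B$. Conversely, $\mathbf M$ is a blanket containing $PC(T)$, so any path $T\to Y\leftarrow X$ forces $X\in\mathbf M$. Thus $\mathbf M=\mathbf B$, and the theorem holds whether $MB(T)$ is defined through $p$ or through $G$.

## 5 Simplifying the Proof under Composition

Peña et al. also study KIAMB, a randomized algorithm with a parameter $K\in[0,1]$, which we restate in Table 2. For $K=1$ it is the incremental association Markov boundary algorithm (IAMB) of [12]. No graph is assumed in this section.

**Table 2.** KIAMB.

```
    KIAMB(T, K)
 1  S = ∅
 2  while C = {X ∈ F \ S : not T ⫫ X | S} is non-empty do
 3    draw uniformly a subset of C of size max(1, ⌊K·|C|⌋)
 4    add to S a member X of that subset maximizing dep(T, X | S)
 5  for each X ∈ S do
 6    if T ⫫ X | S \ {X} then delete X from S
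 7  return S
```

The following equivalence packages the decomposition, weak union, contraction and composition properties, which [8] applies one at a time. We claim no novelty for its content. Amini et al. [2] develop a related lattice description, assuming intersection as well. Treatments of these algorithms under a local form of composition appear in [5,11].

**Theorem 2** *Suppose that $p$ has the composition property, and let $\mathbf S\subseteq\mathbf R\subseteq\mathbf F$. Then $\mathbf S$ is a blanket if and only if $\mathbf R$ is a blanket and $T \perp\!\!\!\perp X\mid\mathbf S$ for all $X\in\mathbf R\setminus\mathbf S$.*

**Proof:** For $\mathbf A\subseteq\mathbf F$, regard $q_{\mathbf A}=p(T\mid\mathbf A)$ as a random vector, with equalities holding almost surely. For $\mathbf A\supseteq\mathbf S$, the statement $T \perp\!\!\!\perp (\mathbf A\setminus\mathbf S)\mid\mathbf S$ means $q_{\mathbf A}=q_{\mathbf S}$. If $\mathbf S$ is a blanket, then every such $\mathbf A$ satisfies
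$$q_{\mathbf A}=E[q_{\mathbf F}\mid\mathbf A]=E[q_{\mathbf S}\mid\mathbf A]=q_{\mathbf S}=q_{\mathbf F},$$
and we take $\mathbf A=\mathbf R$ and $\mathbf A=\mathbf S\cup\{X\}$. Conversely, composition gives $q_{\mathbf S}=q_{\mathbf R}$, and $q_{\mathbf R}=q_{\mathbf F}$ because $\mathbf R$ is a blanket. □

**Theorem 3** (Theorems 8–10 in [8]) *Suppose that the tests are correct and that $p$ has the composition property. Then KIAMB($T,K$) returns an MB of $T$ for every $K$, and in particular so does IAMB($T$). For $K=0$, each MB of $T$ is returned with positive probability.*

**Proof:** First, Theorem 2 with $\mathbf R=\mathbf F$ shows that the while loop stops exactly when $\mathbf S$ is a blanket. It does stop, because each pass enlarges $\mathbf S$.

Second, Theorem 2 applied to $\mathbf S\setminus\{X\}\subseteq\mathbf S$ shows that line 6 deletes $X$ from a blanket exactly when what remains is a blanket. So the output is a blanket. Any proper subset of the output omits some retained $X$, and hence lies in the set $\mathbf S\setminus\{X\}$ that was found not to be a blanket when $X$ was examined. By Theorem 2, that subset is not a blanket either.

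Third, let $K=0$ and let $\mathbf R$ be any MB. While $\mathbf S\subsetneq\mathbf R$, the set $\mathbf S$ is not a blanket, so Theorem 2 gives a node in $\mathbf C\cap\mathbf R$. Lines 3–4 add that node with positive probability. Hence $\mathbf S$ reaches $\mathbf R$ with positive probability. The loop then stops, and by minimality line 6 deletes nothing. □

## 6 Discussion

We have proved the correctness of PCMB under the hypotheses of [8], for every selection heuristic and every choice of separating sets. Simplicity is partly a matter of judgment, so we state where the saving lies.

The first paragraph of the proof of Theorem 1 is the known argument for the symmetry check, with the required case of the local Markov property proved on the spot. The saving comes in the other two paragraphs. Each inspects only the first two edges of a path. Together they replace the characterization of unshielded colliders, the intersection property, the uniqueness theorem, the graphical description of the MB, and both inclusions between that description and the output. They are about as long as the proof of Theorem 7 in [8] alone, which assumes all of those results in order to prove the two inclusions. Nor do they rely on the factorization of $p$ or on the moralization criterion for d-separation [6].

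Like the theorems they reprove, our results assume correct tests. They make no claim about the finite-sample behavior studied experimentally in [8].
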